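\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbf{B}}
\def\C{\mathbf{C}}
\def\K{\mathbf{K}}
\def\Q{\mathrm{Q}}
\def\LP{\mathrm{LP}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\vol{\mathrm{vol}}

\title{Approximate volume of basic semi-algebraic sets:\\
convergence from the Weierstrass theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\K\subset\R^n$ be a compact basic semi-algebraic set. Henrion, Lasserre
and Savorgnan showed that a hierarchy of semidefinite programs recovers, in the
limit, the volume of $\K$ and every moment of the Lebesgue measure on $\K$.
We prove this theorem in about a page from the Weierstrass approximation
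theorem, dominated convergence and the identity $4uv=(u+v)^2-(u-v)^2$.
The proof needs no Positivstellensatz, no solution of a moment problem, no
duality theorem and no extraction of subsequences. It allows any polynomial
description of $\K$ and any finite reference measure with compact support.
A variant treats the companion hierarchy of linear programs.
\end{abstract}

\noindent{\bf Key words.} Volume; integration; moment-SOS hierarchy;
semidefinite programming; polynomial approximation

\smallskip
\noindent{\bf AMS subject classifications.} 14P10, 41A10, 90C22

\section{Introduction}

The volume of a compact set
\begin{equation}
\label{setk}
\K:=\{x\in\R^n\,:\,g_j(x)\geq0,\quad j=1,\ldots,m\}
\end{equation}
defined by polynomials $g_1,\ldots,g_m$ is rarely available in closed form.
Henrion, Lasserre and Savorgnan \cite{hls} approximate it by a hierarchy of
semidefinite programs (SDP), whose data are the $g_j$ and the moments of the
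Lebesgue measure on a box or a ball containing $\K$. Their main result
\cite[Theorem 3.2]{hls} says that each program is solvable, that the optimal
values decrease to the desired integral, and that the optimal solutions
converge to the moments of the (normalized) Lebesgue measure on $\K$.

This note gives an elementary proof of all three assertions. It rests on one
feature of these programs: the unknown linear functional is bounded on squares
from above as well as from below. Such a functional is small on every
polynomial that is uniformly small, once the order of the program reaches the
degree of that polynomial. Hence an \emph{approximate} representation by
weighted squares serves as well as an exact one. Exact representations call
for a Positivstellensatz, whereas approximate ones come from approximating
square roots.

\medskip
\noindent{\bf Background.}
The proof in \cite{hls} extracts a weak-$\star$ limit of optimal solutions.
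Putinar's theorem \cite{putinar} represents this limit by a measure on $\K$.
A second moment theorem, on the cube, shows that this measure is dominated by
the Lebesgue measure, and it is then identified as the unique solution of a
linear program (LP) over measures. Tacchi \cite{tacchi} carries out this
scheme for generalized moment problems. Lasserre \cite[Theorem 2.3]{gauss}
adapts it to Gaussian and exponential measures, and observes that it works
under Carleman's condition. He thereby avoids Putinar's theorem and its
Archimedean hypothesis, but needs the multivariate Carleman theorem and a
further theorem to locate the support. Carleman's theorem also underlies his
study \cite{density} of functionals that are bounded on squares from both sides.

A second line of work starts from the dual programs and aims at rates for the
optimal values. Korda and Henrion \cite{korda} and Schlosser, Tacchi and Lazarev
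\cite{stl} approximate the indicator function of $\K$ from above and apply
effective versions of Putinar's theorem. For the sublevel set of one positive
quasi-homogeneous polynomial, Henrion and Lasserre \cite{quasi} obtain better
rates by a reduction to one variable.

The work closest to ours in spirit is Henrion \cite{henrion}. By a separation
argument he shows that a polynomial nonnegative on $\K$ is a weighted sum of
squares up to a remainder that is small in $L^2$. He deduces, without a
Positivstellensatz, the convergence of a hierarchy for polynomial optimization
that is modified so as to tolerate this remainder. Our observation is that the
volume hierarchy tolerates a remainder as it stands.

The individual devices used below are known. Uniform approximation of a
nonnegative continuous function by squares is classical; see Lasserre
\cite{newlook} for its use in this field. Subtracting a penalty made from the
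$g_j$, in order to pass from $\K$ to a simple set, is a step in the constructive
proofs of Positivstellens\"atze by Schweighofer \cite{schw02,schw05} and Averkov
\cite{averkov}. The use of the $g_j$ as new variables in \S\ref{lp} is also
found in \cite{schw02}. Finally, studying optimal solutions by perturbing the
objective is standard in convex analysis.

\medskip
\noindent{\bf Contribution.}
(a) We prove \cite[Theorem 3.2]{hls} in full. The whole argument consists of
Lemma~\ref{decomp} and the proof of Theorem~\ref{th-sdp}. Convergence of the
values and of the solutions both follow from the single inequality
\eqref{key}. The proof also writes down nearly optimal solutions of the dual
programs.

(b) The Archimedean assumption of \cite{hls} is never used, and the reference
measure is any finite measure on a cube. So integration against a weight
\cite[Theorem 3.7]{hls} is a special case. In view of \cite{gauss}, we claim
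novelty for the proof and not for this added generality.

(c) The same inequality holds for the LP hierarchy. This gives
\cite[Theorem 3.5]{hls} without Krivine's theorem \cite{krivine}.

\section{Notation and a preliminary result}

Write $\R[x]_d$ for the real polynomials of degree at most $d$ in
$x=(x_1,\ldots,x_n)$, and $\N^n_d$ for the exponents $\alpha\in\N^n$ with
$\vert\alpha\vert:=\sum_i\alpha_i\leq d$. Put $t^+:=\max(t,0)$ and
$t^-:=\max(-t,0)$, so that
\[t=t^+-t^-,\qquad t\,t^-=-(t^-)^2.\]

Throughout, $\K$ is as in \eqref{setk} with arbitrary $g_j\in\R[x]$, and $\mu$
is a nonnegative Borel measure of mass at most $1$, concentrated on the cube
$\C:=[-1,1]^n$. Its moments are $z_\alpha:=\int x^\alpha d\mu$. In \cite{hls}
one has $\K\subset\B\subseteq\C$ for a simple set $\B$, and $\mu$ is $2^{-n}$
times the Lebesgue measure on $\B$. In that case $\mu(\K)=\vol(\K)/2^n$.

\medskip
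\noindent{\bf Moment and localizing matrices.}
A real vector $\y=(y_\alpha)$ defines a linear functional on polynomials by
$L_\y(x^\alpha):=y_\alpha$. The moment matrix $M_d(\y)$ and the localizing
matrix $M_d(g\,\y)$ of $g\in\R[x]$ are the matrices, in the monomial basis of
$\R[x]_d$, of the quadratic forms
\[q\mapsto L_\y(q^2)\qquad\mbox{and}\qquad q\mapsto L_\y(g\,q^2).\]
The notation $M\succeq0$ means that $M$ is positive semidefinite.

\subsection{A representation with a small remainder}

\begin{lem}
\label{decomp}
For every $f\in\R[x]$ and $\epsilon>0$ there are polynomials
$a,b,s_1,\ldots,s_m,e$ such that
\begin{equation}
\label{rep}
f=a^2-b^2-\sum_{j=1}^m g_js_j^2+e,
\end{equation}
with $\vert e\vert\leq\epsilon$ on $\C$ and
$\int a^2d\mu\leq\int_\K f^+d\mu+\epsilon$.
\end{lem}

\begin{proof}
The continuous function $F_k:=f-k\sum_j(g_j^-)^2$ equals $f$ on $\K$, and
decreases to $-\infty$ at every other point as $k\to\infty$. By dominated
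convergence we can fix $k\geq0$ with
$\int F_k^+d\mu<\int_\K f^+d\mu+\epsilon$. By the definition of $F_k$,
\begin{equation}
\label{cont}
f=F_k^+-F_k^--\sum_{j=1}^m g_j\cdot(k\,g_j^-).
\end{equation}
Using the Weierstrass theorem, approximate the square roots of the nonnegative
continuous functions $F_k^+$, $F_k^-$, $k\,g_j^-$ uniformly on $\C$ by
polynomials $a$, $b$, $s_j$, and define $e$ by \eqref{rep}. As the
approximation errors tend to zero, $e\to0$ uniformly on $\C$ by \eqref{cont},
and $\int a^2d\mu\to\int F_k^+d\mu$. So both bounds hold once these errors are
small enough.
\end{proof}

\section{Main result}

We treat the semidefinite hierarchy first, and then its two variants from
\cite{hls}: linear programs, and integration against a weight.

\subsection{The semidefinite hierarchy}

Let $p\in\R[x]$, for instance $p\equiv1$, and let
$r_j:=\lceil(\deg g_j)/2\rceil$. For $d$ with $2d\geq\deg p$ and
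$d\geq\max_jr_j$, the program of \cite{hls} in the unknown
$\y=(y_\alpha)_{\alpha\in\N^n_{2d}}$ is
\begin{equation}
\label{sdp}
\Q_d:\quad\left\{\begin{array}{ll}
\displaystyle\sup_{\y}&L_\y(p)\\
\mbox{s.t.}&M_d(\y)\succeq0,\quad M_d(\z-\y)\succeq0,\\
&M_{d-r_j}(g_j\,\y)\succeq0,\qquad j=1,\ldots,m.
\end{array}\right.
\end{equation}
By the definition of these matrices, the constraints say that for all
$q\in\R[x]_d$, all $j$ and all $s\in\R[x]_{d-r_j}$,
\begin{equation}
\label{feas}
0\leq L_\y(q^2)\leq\int q^2d\mu,\qquad L_\y(g_js^2)\geq0.
\end{equation}

\begin{thm}
\label{th-sdp}
Suppose that $p>0$ holds $\mu$-almost everywhere on $\K$.

{\rm (a)} Every $\Q_d$ has an optimal solution, and
$\max\Q_d\downarrow\int_\K p\,d\mu$ as $d\to\infty$.

{\rm (b)} For any choice of optimal solutions $\y^d$ of $\Q_d$,
\[\lim_{d\to\infty}y^d_\alpha=\int_\K x^\alpha d\mu,\qquad
\forall\alpha\in\N^n.\]
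\end{thm}

\begin{proof}
(a) Let $\y$ be feasible for $\Q_d$. We claim that
\begin{equation}
\label{polar}
\vert L_\y(uv)\vert\leq1\quad\mbox{for all $u,v\in\R[x]_d$ with
$\vert u\vert,\vert v\vert\leq1$ on $\C$.}
\end{equation}
Indeed, $4L_\y(uv)$ is the difference of $L_\y((u+v)^2)$ and $L_\y((u-v)^2)$,
and both numbers lie in $[0,4]$ by \eqref{feas}.

Taking monomials for $u$ and $v$ gives $\vert y_\alpha\vert\leq1$ for all
$\alpha\in\N^n_{2d}$, so the closed feasible set is compact. By \eqref{feas}
it contains the moments of the restriction of $\mu$ to $\K$. Hence $\Q_d$ has
optimal solutions. Let $\y^d$ be any of them and put $L_d:=L_{\y^d}$. Then
\begin{equation}
\label{lower}
\max\Q_d=L_d(p)\geq\int_\K p\,d\mu.
\end{equation}
These values do not increase with $d$, because truncating a feasible point of
$\Q_{d+1}$ gives one of $\Q_d$.

Now fix $f\in\R[x]$ and $\epsilon>0$, and take $a,b,s_j,e$ from
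Lemma~\ref{decomp}. Let $d$ be so large that $a,b,e\in\R[x]_d$ and
$s_j\in\R[x]_{d-r_j}$ for all $j$. Then $L_d(e)\leq\epsilon$, by \eqref{polar}
with $u=e/\epsilon$ and $v=1$. Applying $L_d$ to \eqref{rep} and using
\eqref{feas},
\[L_d(f)\leq L_d(a^2)+L_d(e)\leq\int a^2d\mu+\epsilon
\leq\int_\K f^+d\mu+2\epsilon.\]
Therefore
\begin{equation}
\label{key}
\limsup_{d\to\infty}L_d(f)\leq\int_\K f^+d\mu,\qquad\forall f\in\R[x].
\end{equation}
The case $f=p$, together with \eqref{lower}, proves (a).

(b) Let $f\in\R[x]$ and $t>0$. Write $L_d(f)=L_d(f+tp)-t\,L_d(p)$, and apply
\eqref{key} to the first term and \eqref{lower} to the second:
\[\limsup_{d\to\infty}L_d(f)\leq\int_\K\big((f+tp)^+-tp\big)\,d\mu
=\int_\K\max(f,-tp)\,d\mu.\]
Wherever $p>0$, the last integrand lies between $f$ and $f^+$ and tends to $f$
as $t\to\infty$. By dominated convergence,
$\limsup_dL_d(f)\leq\int_\K f\,d\mu$. Taking $f=x^\alpha$ and $f=-x^\alpha$
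proves (b).
\end{proof}

\begin{rem}
The dual program $\Q_d^*$ of \cite{hls} minimizes $\int h\,d\mu$ subject to
$h-p=\sigma_0+\sum_j\sigma_jg_j$, where $h$ and the $\sigma_j$ are sums of
squares and every term has degree at most $2d$. Lemma~\ref{decomp} with $f=p$
gives a feasible point for all large $d$:
\[h:=a^2+\frac{(e+\epsilon)^2}{4\epsilon},\qquad
h-p=b^2+\frac{(e-\epsilon)^2}{4\epsilon}+\sum_{j=1}^m g_js_j^2.\]
Its value is at most $\int_\K p\,d\mu+2\epsilon$. Every feasible $h$ is
nonnegative and dominates $p$ on $\K$, so its value is at least
$\int_\K p\,d\mu$. Thus $\inf\Q_d^*\to\int_\K p\,d\mu$ as well.
\end{rem}

\subsection{The linear hierarchy}
\label{lp}

In this subsection only, assume as in \cite[\S3.4]{hls} that $0\leq g_j\leq1$
on $\K$ and that $1,g_1,\ldots,g_m$ generate the algebra $\R[x]$. With
$g:=(g_1,\ldots,g_m)$ and multi-index notation, the linear programs of
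\cite{hls} are
\begin{equation}
\label{lprelax}
\LP_d:\quad\left\{\begin{array}{lll}
\displaystyle\sup_{\y}&y_0\\
\mbox{s.t.}&L_{\z-\y}\big((1+x)^\alpha(1-x)^\beta\big)\geq0,
&\alpha,\beta\in\N^n_d,\\[2pt]
&L_\y\big(g^\alpha(1-g)^\beta\big)\geq0,&\alpha,\beta\in\N^m_d.
\end{array}\right.
\end{equation}
The unknowns are the $y_\gamma$ with $\vert\gamma\vert\leq2d\max_j\deg g_j$.
We need a classical fact about the cube, which goes back to Bernstein and
Hausdorff (see \cite{hausdorff}). We recall its usual proof.

\begin{lem}
\label{bern}
A polynomial $q(u)$ that is strictly positive on $[0,1]^\ell$ is a finite
nonnegative combination of products $u^\alpha(1-u)^\beta$.
\end{lem}

\begin{proof}
Let $N>\deg q$. For $\alpha\in\{0,\ldots,N\}^\ell$ put
$B_\alpha:=\prod_j\binom{N}{\alpha_j}u_j^{\alpha_j}(1-u_j)^{N-\alpha_j}$.
For $\vert\gamma\vert\leq\deg q$, expanding
$u^\gamma\prod_j(u_j+(1-u_j))^{N-\gamma_j}$ gives
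\[u^\gamma=\sum_\alpha\Big(\prod_{j=1}^\ell\prod_{i=0}^{\gamma_j-1}
\frac{\alpha_j-i}{N-i}\Big)B_\alpha.\]
The coefficient in parentheses is $(\alpha/N)^\gamma+O(1/N)$, uniformly in
$\alpha$. So $q=\sum_\alpha c_\alpha B_\alpha$ with
$c_\alpha=q(\alpha/N)+O(1/N)$, and all $c_\alpha$ are positive for large $N$.
\end{proof}

\begin{thm}
\label{th-lp}
{\rm (a)} Every $\LP_d$ has an optimal solution, and
$\max\LP_d\downarrow\mu(\K)$.

{\rm (b)} Any optimal solutions $\y^d$ of $\LP_d$ satisfy
$y^d_\alpha\to\int_\K x^\alpha d\mu$ for every $\alpha\in\N^n$.
\end{thm}

\begin{proof}
The moments of the restriction of $\mu$ to $\K$ are feasible, and
$y_0\leq z_0$ is among the constraints. So the linear program has an optimal
solution $\y^d$, and $L_d:=L_{\y^d}$ satisfies $L_d(1)\geq\mu(\K)$.
Monotonicity follows by truncation. It remains to establish \eqref{key},
for then the rest of the proof of Theorem~\ref{th-sdp} applies with $p\equiv1$.

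Given $f\in\R[x]$, write $f=\phi\circ g$ with $\phi\in\R[u_1,\ldots,u_m]$, and
for $k\geq0$ put
\[\Phi_k(u):=\phi(u)-k\,\mathrm{dist}(u,[0,1]^m).\]
For $\epsilon>0$, the Weierstrass theorem gives a polynomial $H$ with
$\Phi_k^+<H\leq\Phi_k^++\epsilon$ on the compact set $[0,1]^m\cup g(\C)$. Then
$H-\phi>0$ on $[0,1]^m$ and $H\circ g>0$ on $\C$. Apply Lemma~\ref{bern} to
these two polynomials, the second in the variables $(1+x_i)/2$. For all large
$d$, the two families of constraints in \eqref{lprelax} then give
\[L_d(f)\leq L_d(H\circ g)\leq\int H\circ g\,d\mu
\leq\int\Phi_k^+\circ g\,d\mu+\epsilon.\]
Since $\K=g^{-1}([0,1]^m)$, the last integral tends to $\int_\K f^+d\mu$ as
$k\to\infty$, by dominated convergence. This proves \eqref{key}.
\end{proof}

\subsection{Weighted integrals}

Let $\K\subset\B\subseteq\C$, let $w\geq0$ be integrable on $\B$, and let $\z$
be the moments of $d\mu=w\,dx$ on $\B$. Multiplying $\mu$ by a positive
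constant multiplies the feasible set of $\Q_d$ by that constant, so we may
assume that $\mu$ has mass at most $1$. The proof of Theorem~\ref{th-sdp}(a)
used only that $p\geq0$ almost everywhere on $\K$. Hence for every such
polynomial $p$ the programs $\Q_d$ are solvable and
\[\max\Q_d\downarrow\int_\K p(x)\,w(x)\,dx,\]
which is \cite[Theorem 3.7]{hls}.

\section{Examples and discussion}

\subsection{An interval}

Take the first example of \cite{hls}, where $\K=[0,\frac12]$ and
$g_1=x(\frac12-x)$. For $f\equiv1$ the polynomial $a^2$ of Lemma~\ref{decomp}
approximates $F_k^+=(1-k(g_1^-)^2)^+$. This function equals $1$ on $\K$ and
vanishes at distance $2/\sqrt{k}$ or more from $\K$, so it becomes steep as $k$
grows. For $f=g_1$ we have $\int f^+d\mu=\int_\K f\,d\mu$, and $k=0$ serves for
every $\epsilon$. In general, no penalty is needed when $f\leq0$ on
$\C\setminus\K$. This is consistent with the experiments of \cite{hls}, which
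favour objectives that are negative outside $\K$.

\subsection{A non-Archimedean description}

The polynomials $4x_1-1$, $4x_2-1$ and $1-4x_1x_2$ define a compact subset of
$[-1,1]^2$. Up to scaling this is \cite[Example 6.3.1]{pd}: no polynomial
$R-x_1^2-x_2^2$ has the form $\sigma_0+\sum_j\sigma_jg_j$ with sums of squares
$\sigma_j$. So the conclusion of Putinar's Positivstellensatz fails for this
description, whereas Lemma~\ref{decomp} and Theorem~\ref{th-sdp} hold.
In particular, the lemma is not that theorem in another form.

\subsection{Comparison with the original proof}

The table shows what takes the place of each ingredient of the proof in
\cite{hls}. The Weierstrass theorem is no new cost, since that proof also uses
it, to identify measures with equal moments.

\begin{center}
\small
\begin{tabular}{l|l|l}
purpose & in \cite{hls} & here\\ \hline
bounded feasible set & a cited lemma on moment matrices & inequality \eqref{polar}\\
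passage to the limit & Banach--Alaoglu theorem & no limit object is built\\
localization on $\K$ & Putinar's theorem & identity \eqref{cont}\\
domination by $\mu$ & moment problem on the cube & the constraint \eqref{feas} itself\\
limit of the solutions & uniqueness in an LP over measures & \eqref{key} applied to $f+tp$
\end{tabular}
\end{center}

\section{Concluding remarks}

In the volume hierarchy, the constraint $M_d(\z-\y)\succeq0$ is introduced to
model domination by the reference measure. Together with $M_d(\y)\succeq0$, it
also bounds every feasible functional on $\R[x]_d$ in terms of the uniform
norm, with a constant independent of $d$. This is why polynomial approximation
suffices to prove convergence. The argument does not extend to hierarchies that
lack such an upper bound, such as the standard one for polynomial optimization.
It also uses the compact support of $\mu$, so it does not cover the Gaussian
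and exponential measures of \cite{gauss}. We have not pursued rates of
convergence, for which one would quantify the choice of $k$ and the
approximations in Lemma~\ref{decomp}.

\end{document}
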